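# How Many Peers Does a Personalized Mixture Need? Tight Generalization Bounds for DiPLe

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the mixture model of DiPLe, in which an agent combines the empirical risk minimizers of $K$ peers with a model that it refits inside the mixture. The known generalization bound decays no faster than the inverse square root of the largest sample size. We determine the best worst-case bound at confidence $1-\delta$, up to factors depending only on $K$ and $\delta$. We consider the squared hinge loss and possibly non-convex $[-1,1]$-valued classes of linear dimension or log-cardinality $d$. The agent has at least $d$ samples. Its peers have arbitrary sample sizes no smaller than its own, and distributions close to its own in total variation. We take $\delta<1/2$ not a power of $1/2$, and $d$ large in the lower bound. For fixed $d$, $m$ identically distributed samples per agent, and a self-weight fixed in advance, the optimal excess risk is $\Theta(m^{-3/4})$ if $K<\log_2(2/\delta)$ and $\Theta(1/m)$ if $K>\log_2(2/\delta)$. The lower bound holds even if the peers' weights are chosen with hindsight. We also obtain the optimal rates without refitting, and with unrestricted refitting weights.**

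***Index Terms*—Personalized learning, Collaboration graphs, Generalization error, Lower bounds.**

## I. Introduction

Collaborative learning lets agents benefit from each other's data by exchanging models. When each agent wants a personalized predictor, a common approach is to mix the received models with a locally trained one. DiPLe, proposed by Zheng, Naghizadeh, and Yener [1], does this over a weighted and directed graph. An agent first chooses weights for its peers. It then freezes them, and trains its own component so that the whole mixture fits its data.

Theorem 2 of [1] bounds the generalization error of this mixture on a fixed graph, without assuming that the hypothesis class is convex. With $N$ agents, weights $\alpha_j$, and sample sizes $m_j$, the bound contains a term of order $N\sum_j\alpha_j^2\sqrt{d/m_j}$. Since $N\sum_j\alpha_j^2\ge1$, it never improves on the usual square-root bound for the largest single dataset. This leaves open how much the best graph can achieve, and how many edges it needs.

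We answer both questions for $[-1,1]$-valued linear or finite classes, when the peers' distributions are close to the agent's and their datasets are at least as large. Our upper and lower bounds match in the dimension, every sample size, and the heterogeneity radius. The lower bound needs the dimension to exceed a constant, and confidence levels $1-2^{-n}$ are excluded. For identically distributed data, the bounds show the following:

1. **There is a sharp threshold in the number of peers.** With equal sample sizes and a self-weight fixed in advance, the optimal rate jumps from $m^{-3/4}$ to $1/m$ at $\log_2(2/\delta)$ peers. At 95% confidence, six peers suffice for the faster rate and five do not.
2. **Refitting helps below the threshold, but freezing limits the gain.** Without refitting, the rate there is $m^{-1/2}$. Refitting with one self-weight and predicting with a smaller one gives $1/m$ with a single peer.
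3. **Learning the peers' weights cannot improve the worst-case rate.** Weights computed from $d$, $\delta$, and the sample sizes match weights chosen with knowledge of all samples and distributions.

Intuitively, mixing reduces the loss only to the extent that the mixed models disagree. The difficult event is therefore that several peers make the same mistake. We identify both the probability of this event and the size of the mistake that it can hide.

Section II reviews related work, and Section III defines the mixing rules. Section IV states the bounds, and Section V discusses special cases. Complete proofs are in the Appendix.

## II. Related Work

Mixtures of a local and a global model were analyzed by Deng et al. [2] and Mansour et al. [3]. The bound in [1] adapts that of [2] to several peers, while [3] compares with the best interpolated model. All three are upper bounds with square-root rates. Methods for learning collaboration graphs include [4], [5]. Statistical guarantees for collaboration weights are available for mean estimation [6] and for weighted empirical risks [7], and one-shot averaging is well understood under strong convexity [8]. In contrast, we mix minimizers over classes that need not be convex.

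Our setting is closest to *model selection aggregation*. Over a non-convex class, any rule that selects one member can be forced to a square-root rate [9]. Audibert's star algorithm [10], the procedure of Lecué and Mendelson [11], and the midpoint estimator [12] obtain fast rates by leaving the class. We borrow their idea that the curvature of the loss can offset estimation error, and our modified refit is a midpoint step of this kind. These works design an estimator for one sample. We instead characterize a given estimator, whose components are trained on separate samples of different sizes.

Combinations of separately selected models have also been studied in [13], [14]. The former shows that averaging hold-out selections is at least as good as one selection, and the latter treats realizable classification. The threshold $\log_2(2/\delta)$ appears in the HulC confidence intervals [15], because $K$ independent median-unbiased estimates fall on the same side of their target with probability $2^{1-K}$. The same sign argument underlies our threshold. Here the direction of the error is itself selected by the data, which must be accounted for in the upper bound.

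## III. Problem Formulation and Mixing Rules

### A. Notation and problem formulation

We consider one agent, indexed by $0$, with peers $1,\dots,K$, where $K\ge1$. Agent $j$ holds a sample $S_j$ of $m_j$ IID points from a distribution $D_j$ on $\mathcal X\times\{-1,1\}$. The samples are independent. We make the following assumptions.

*Assumption 1:* The class $\mathcal H$ consists of functions $\mathcal X\to[-1,1]$. It is either a compact subset of a $d$-dimensional linear space of functions, or has at most $2^d$ elements.

*Assumption 2:* $\sup_A|D_j(A)-D_0(A)|\le\tau$ for all $j$.

*Assumption 3:* $m_1\ge\dots\ge m_K\ge m_0\ge d$.

Given $d$, $\tau$, and the sample sizes, an *instance* is a class together with distributions satisfying these assumptions.

For predictions in $[-1,1]$, the squared hinge loss used in [1] equals $\ell_f(x,y)=(y-f(x))^2$. Let $\mathcal L$ be the risk under $D_0$, and $\hat{\mathcal L}_j$ the empirical risk on $S_j$. Let $h^*$ minimize $\mathcal L$ over $\mathcal H$. The *excess risk* of $f$ is $\mathcal E(f)=\mathcal L(f)-\mathcal L(h^*)$.

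Peer $j$ sends its *local minimizer* $h_j\in\arg\min_{\mathcal H}\hat{\mathcal L}_j$. For nonnegative weights summing to one, the agent predicts with

$$g=\alpha_0h_0+\sum_{j\ge1}\alpha_jh_j. \tag{1}$$

As in [1], a *mixture minimizer* for weights $\alpha'$ with $\alpha_0'>0$ is

$$h_0\in\arg\min_{h\in\mathcal H}\ \hat{\mathcal L}_0\Big(\alpha'_0h+\sum_{j\ge1}\alpha'_jh_j\Big). \tag{2}$$

Each agent breaks ties by an arbitrary fixed measurable rule. Like Theorem 2 of [1], our results concern exact minimizers after one exchange of models.

### B. Three families of mixing rules

Put $\varepsilon_j=\sqrt{d/m_j}$ for $0\le j\le K$, and $\varepsilon_j=\infty$ for $j>K$. We associate a number $\kappa$ with each of three families.

- **Plain rules** ($\kappa=1$) have $\alpha_0=0$, so nothing is refitted.
- **Frozen rules** ($\kappa=\sqrt{\varepsilon_0}$) use $\alpha'=\alpha$, with the self-weight $\alpha_0$ fixed before the instance is chosen. They include every fixed graph in Theorem 2 of [1].
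- **Free rules** ($\kappa=\varepsilon_0$) may choose $\alpha'$ and $\alpha$ separately. They include the mixture of [1] on any learned graph.

Apart from these restrictions, the weights may depend on the instance and on all samples.

## IV. Analytical Results

Fix $\delta\in(0,1/2)$ that is not a power of $1/2$. Let $q=\lceil\log_2(1/\delta)\rceil\ge2$, so that $2^{-q}<\delta<2^{1-q}$. Both results are expressed through

$$R(\kappa)=\min\Big\{\varepsilon_1\kappa,\ \ \varepsilon_1\varepsilon_2+\frac{\kappa}{\sqrt{m_1}},\ \ \varepsilon_1\varepsilon_q+\frac{\varepsilon_{q+1}}{\sqrt{m_1}}\Big\}. \tag{3}$$

### A. An achievable generalization bound

We choose the weights according to which term attains the minimum in (3):

1. For the first term, $\alpha_0=\varepsilon_1/(4q\kappa)$.
2. For the second, $\alpha_0=1/(4q\kappa\sqrt{m_1})$ and $\alpha_2=\varepsilon_1/(4q\varepsilon_2)$.
3. For the third, $\alpha_j=\varepsilon_1/(4q\varepsilon_j)$ for $2\le j\le q$, and $\alpha_{q+1}=1/(4q\varepsilon_{q+1}\sqrt{m_1})$.

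All remaining weight goes to peer 1, so $\alpha_1\ge3/4$. The plain rule gives $\alpha_0$ to peer 1 as well. The frozen rule uses (2) with $\alpha'=\alpha$. The free rule uses (2) with $\alpha_0'=\alpha_1'=1/2$.

*Theorem 1:* Suppose Assumptions 1 to 3 hold. There is a constant $C$, depending only on $\delta$, such that each of these three rules satisfies

$$\mathcal E(g)\le C\big(\tau+R(\kappa)\big)$$

with probability at least $1-\delta$, where $\kappa$ is the value for its family.

The proof is in Appendix A. Unlike the bound in [1], this bound has coefficient one on the best risk in the class, and has no term for the diameter of the class.

### B. A matching lower bound

*Theorem 2:* There are constants $c>0$ and $d_0$, depending only on $K$ and $\delta$, with the following property. Fix one of the three families, $d\ge d_0$, sample sizes satisfying Assumption 3, and $0\le\tau\le\kappa^2$. For every rule in the family, there is an instance on which

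$$\mathcal E(g)\ge c\big(\tau+R(\kappa)\big)$$

with probability greater than $\delta$. Its class consists of at most $2^d$ linear predictors with parameters in $\mathbb R^d$.

The proof is in Appendix B.

**Intuition and the role of the graph.** Peer 1 supplies most of the prediction, and the other edges protect against its mistakes. If peer $j$'s model is at distance $\rho$ from $h_1$, a weight $\alpha_j$ gains about $\alpha_j\rho^2$ and costs about $\alpha_j\varepsilon_j^2$. However, $q$ peers can all make the same mistake with probability approaching $2^{1-q}>\delta$. Protection at confidence $1-\delta$ must then come from peer $q+1$ or from the refit.

A frozen refit provides it at the larger cost $\alpha_0\varepsilon_0$. This is because (2) is itself a selection from a non-convex class, and so has a square-root error. In the free rule, fitting with a larger self-weight leaves unused curvature that absorbs this error.

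## V. Special Cases and Discussion

In this section $\tau=0$ and $d\ge d_0$, and constants may depend on $K$ and $\delta$.

**Equal sample sizes.** Table I evaluates (3) when every agent has $m$ samples. Note that $K\ge q+1$ is equivalent to $K>\log_2(2/\delta)$.

TABLE I. OPTIMAL WORST-CASE EXCESS RISK AT CONFIDENCE $1-\delta$

| Family | $K=1$ | $2\le K\le q$ | $K\ge q+1$ |
|---|---|---|---|
| Plain | $(d/m)^{1/2}$ | $d/m+m^{-1/2}$ | $d/m$ |
| Frozen | $(d/m)^{3/4}$ | $d/m+d^{1/4}m^{-3/4}$ | $d/m$ |
| Free | $d/m$ | $d/m$ | $d/m$ |

**A large dataset benefits from small ones.** Directed edges are motivated in [1] by an agent with much data, who would prefer to ignore a peer with little. Plain rules do not use $S_0$, so we may set $m_0=d$ and count such an agent's local minimizer as $h_1$. Suppose it has $n$ samples, and every other agent has $m$, where $d\le m\le n$.

Its own minimizer has worst-case excess risk $\Theta(\sqrt{d/n})$. Mixing with $q$ small peers improves this to

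$$\Theta\big(d/\sqrt{nm}\big).$$

The gain is a factor of order $\sqrt{m/d}$, however large $n$ is. With only $q-1$ small peers, every plain rule still has worst-case excess risk $\Omega(n^{-1/2})$.

**Scope.** Theorem 2 limits the mixtures (1), and does not apply to arbitrary learning algorithms. Non-convexity is essential to the rates above $\varepsilon_1^2$. For convex $\mathcal H$, we have $\|h-h^*\|_{L_2(D_0)}^2\le\mathcal E(h)$, and (9) below gives $\mathcal E(h_1)=O(\varepsilon_1^2)$.

## VI. Conclusion

Under the conditions of Theorems 1 and 2, we determined how far DiPLe's generalization bound can be improved by choosing the graph. Well-chosen fixed weights can improve it polynomially, and $\lceil\log_2(2/\delta)\rceil$ peers always suffice for the optimal rate. Our results do not cover a separate heterogeneity radius for each peer, refitting by an agent with more data than some peer, or repeated exchanges. The exact dependence of the lower bound on $K$ also remains open.

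## Appendix

Write $\|\cdot\|_j$ for the $L_2(D_j)$ norm, and $\|\cdot\|=\|\cdot\|_0$. Expanding the square gives the ambiguity decomposition [16]:

$$\mathcal E\Big(\sum_j\alpha_jf_j\Big)=\sum_j\alpha_j\mathcal E(f_j)-\sum_{j<l}\alpha_j\alpha_l\|f_j-f_l\|^2. \tag{4}$$

The same identity holds for empirical risks and norms.

We also use the Berry–Esseen theorem in the following form. If $S$ is a sum of IID centered variables bounded in absolute value by $b$, and $\operatorname{Var}S=v^2>0$, then $|\Pr(S\le xv)-\Phi(x)|\le b/v$ for all $x$.

### A. Proof of Theorem 1

Discard all peers after the first $q+1$. Choose $\eta>0$ with $(1/2+\eta)^q+(q+4)\eta\le\delta$. In this proof, $C$ and the constants in $\lesssim$ depend only on $\delta$.

For $f\in\operatorname{conv}\mathcal H$, let $Z_f=\ell_f-\ell_{h^*}\in[-4,4]$. Let $\sigma_j(f)$ be its standard deviation under $D_j$, and put

$$\nu_j(f)=\mathbb E_{D_j}Z_f-\frac1{m_j}\sum_{S_j}Z_f.$$

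Note that $|Z_f-Z_{f'}|\le4|f-f'|$ and $\nu_j(h^*)=0$. Assumption 2 gives

$$\|f-f'\|_j\le\|f-f'\|+2\sqrt\tau,\qquad \sigma_1(f)\le\sigma_j(f)+12\sqrt\tau. \tag{5}$$

The second inequality follows from $\sigma_1^2\le\mathbb E_{D_1}(Z_f-\mathbb E_{D_j}Z_f)^2\le\sigma_j^2+128\tau$. Since $h_j$ minimizes the empirical risk, we also have

$$\mathcal E(h_j)-\mathcal E(h)\le\nu_j(h_j)-\nu_j(h)+8\tau\qquad(j\ge1,\ h\in\mathcal H). \tag{6}$$

We begin with two routine lemmas.

*Lemma 1:* Fix $j$, $a\in[0,1]$, and $p\in\operatorname{conv}\mathcal H$. With probability at least $1-\eta$, all $h,h'\in\mathcal H$ satisfy

$$\big|\nu_j(ah+(1-a)p)-\nu_j(ah'+(1-a)p)\big|\lesssim a\big(\varepsilon_j\|h-h'\|_j+\varepsilon_j^2\big).$$

*Proof:* The difference of the two losses is $a\,uw$, where $u=h-h'$, $w\in\operatorname{span}(\mathcal H\cup\{y\})$, and $|w|\le4$. Let $Q(u,w)$ be the true mean of $uw$ minus its sample mean. Define the norm $N(u)=\max\{\|u\|_j/\varepsilon_j,\|u\|_\infty\}$. For a fixed pair, Bernstein's inequality gives

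$$|Q(u,w)|\lesssim\varepsilon_j^2N(u)\|w\|_\infty$$

except with probability $\eta e^{-7d}$.

For a finite class, take a union bound over the at most $4^d$ pairs $(h,h')$. For a linear class, take $1/4$-nets of the two unit balls, of sizes at most $9^d$ and $9^{d+1}$. By bilinearity, the supremum of $|Q|$ over the balls is at most twice its maximum over the nets, and a union bound again applies. Finally, $\varepsilon_j^2N(h-h')\le\varepsilon_j\|h-h'\|_j+2\varepsilon_j^2$. ∎

*Lemma 2:* For fixed $f$ and $j$, with probability at least $1/2-\eta$,

$$\nu_j(f)\le-\frac{\eta\,\sigma_j(f)}{\sqrt{m_j}}+\frac{32}{\eta m_j}.$$

*Proof:* Let $S=m_j\nu_j(f)$ and $v=\sigma_j(f)\sqrt{m_j}$. The summands of $S$ are bounded by 8. If $v\ge16/\eta$, Berry–Esseen gives $\Pr(S\le-\eta v)\ge\Phi(-\eta)-\eta/2\ge1/2-\eta$. Otherwise, Cantelli's inequality gives $\Pr(S\le v)\ge1/2$, and $v\le-\eta v+32/\eta$. ∎

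**Step 1: A good event.** Apply Lemma 1 to each peer with $a=1$. By (5),

$$|\nu_j(h)-\nu_j(h')|\lesssim\varepsilon_j\|h-h'\|+\varepsilon_j^2+\tau\qquad(j\ge1,\ h,h'\in\mathcal H). \tag{7}$$

If the rule refits, also apply Lemma 1 to the mixtures in (2), conditionally on the peers' samples.

When $h_2$ and $h_{q+1}$ exist, they are independent of $S_1$. Chebyshev's inequality therefore gives

$$|\nu_1(h_2)|\lesssim\frac{\sigma_1(h_2)}{\sqrt{m_1}},\qquad |\nu_1(h_2)-\nu_1(h_{q+1})|\lesssim\frac{\|h_2-h_{q+1}\|_1}{\sqrt{m_1}}, \tag{8}$$

each with probability at least $1-\eta$. All these statements hold together except with probability $(q+4)\eta$, and we assume them from now on.

**Step 2: Three bounds on peer 1.** Put $\rho_0=\|h^*-h_1\|$, and $\rho_j=\|h_j-h_1\|$ for $j\ge2$. By (6) and (7),

$$\mathcal E(h_1)\lesssim\tau+\varepsilon_1^2+\varepsilon_1\rho_0. \tag{9}$$

Suppose $K\ge2$, and let $\Gamma=\tau+\varepsilon_1^2+\varepsilon_1\rho_2$. The same inequalities give

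$$\mathcal E(h_1)\le\nu_1(h_2)+C\Gamma. \tag{10}$$

We have $\sigma_1(h_2)\le\sigma_1(h_1)+4\rho_2+8\sqrt\tau$ and $(\rho_2+\sqrt\tau)/\sqrt{m_1}\lesssim\Gamma$. Thus (8) and (10) give

$$\mathcal E(h_1)\lesssim\Gamma+\sigma_1(h_1)/\sqrt{m_1}. \tag{11}$$

Since $\sigma_1(h_1)\le4\rho_0+8\sqrt\tau$, our second bound is

$$\mathcal E(h_1)\lesssim\tau+\varepsilon_1^2+\varepsilon_1\rho_2+\rho_0/\sqrt{m_1}. \tag{12}$$

Now suppose $K=q+1$. For $2\le j\le q$, let $A_j$ be the event of Lemma 2 for the sample $S_j$ and $f=h_1$. Let $A_1$ be that event for the sample $S_1$ and $f=h_{q+1}$.

Conditioning on $S_{q+1}$ shows that $A_1$ fails with probability at most $1/2+\eta$. Given $(S_1,S_{q+1})$, the events $A_2,\dots,A_q$ are independent, and each fails with probability at most $1/2+\eta$. Hence all $q$ events fail with probability at most $(1/2+\eta)^q$.

On $A_1$, we have $\nu_1(h_{q+1})\le C/m_1$. Then (5), (8), and (10) give $\mathcal E(h_1)\lesssim\Gamma+\rho_{q+1}/\sqrt{m_1}$.

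On $A_j$ with $j\ge2$, we use $\mathcal E(h_j)\ge0$, (6), and (7) to get

$$-8\tau\le\nu_j(h_j)\le-\frac{\eta\,\sigma_j(h_1)}{\sqrt{m_j}}+C(\tau+\varepsilon_j^2+\varepsilon_j\rho_j).$$

Multiplying by $\sqrt{m_j/m_1}=\varepsilon_1/\varepsilon_j\le1$ yields

$$\sigma_j(h_1)/\sqrt{m_1}\lesssim\tau+\varepsilon_1\varepsilon_j+\varepsilon_1\rho_j.$$

We substitute this in (11), using (5). Therefore, whenever at least one of $A_1,\dots,A_q$ holds,

$$\mathcal E(h_1)\lesssim\tau+\varepsilon_1\varepsilon_q+\varepsilon_1\sum_{j=2}^q\rho_j+\frac{\rho_{q+1}}{\sqrt{m_1}}. \tag{13}$$

**Step 3: The gain from mixing.** Put $e_0=\kappa$, and $e_j=\varepsilon_j$ for $j\ge2$. We claim that all three rules satisfy

$$\mathcal E(g)\le\mathcal E(h_1)+C\tau+\sum_{j\ne1}\alpha_j\Big(Ce_j^2-\frac{\rho_j^2}{4}\Big). \tag{14}$$

In (4), keep only the pairs containing peer 1, and recall that $\alpha_1\ge3/4$. For $j\ge2$, (6) and (7) give

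$$\mathcal E(h_j)-\tfrac34\rho_j^2\le\mathcal E(h_1)+C(\tau+\varepsilon_j^2)-\tfrac14\rho_j^2.$$

As $\mathcal E(h_1)\ge0$, this proves (14) for the mixture $g^*$ that has $h^*$ in place of $h_0$.

For the plain and frozen rules, $\|g-g^*\|_\infty\le2\alpha_0$. The plain rule therefore has $\mathcal E(g)\le\mathcal E(g^*)+8\alpha_0$. The frozen rule has $\hat{\mathcal L}_0(g)\le\hat{\mathcal L}_0(g^*)$, so Lemma 1 gives $\mathcal E(g)\le\mathcal E(g^*)+C\alpha_0\varepsilon_0$. Both extra terms are $O(\alpha_0\kappa^2)$.

For the free rule, let $\rho=\|h_0-h_1\|$. Comparing $(h_0+h_1)/2$ with $(h^*+h_1)/2$ by Lemma 1 and (4) gives

$$\mathcal E(h_0)-\tfrac12\rho^2\le-\tfrac12\rho_0^2+C\varepsilon_0(\rho+\rho_0+\varepsilon_0).$$

Hence $\mathcal E(h_0)-\frac34\rho^2\le C\varepsilon_0^2-\frac14\rho_0^2$, which is the required term for $j=0$. This proves (14).

**Step 4: The weights.** Each of (9), (12), and (13) has the form $\mathcal E(h_1)\lesssim\tau+r+\sum_j\lambda_j\rho_j$. The corresponding weights in Section IV-A are $\alpha_j=\lambda_j/(4qe_j)$. For these weights,

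$$C\lambda_j\rho_j-\alpha_j\rho_j^2/4+C\alpha_je_j^2\lesssim\lambda_je_j.$$

Thus (14) gives $\mathcal E(g)\lesssim\tau+r+\sum_j\lambda_je_j$. Since $\varepsilon_1\le e_j$, the three cases yield the three terms of (3). The total failure probability is at most $(1/2+\eta)^q+(q+4)\eta\le\delta$. ∎

### B. Proof of Theorem 2

Choose $\eta\in(0,1/16]$ with $2(1/2-\eta)^q-\eta>\delta$. Constants now depend only on $K$ and $\delta$, and $d$ is sufficiently large in terms of them.

**The data.** Let $a$ be uniform on $\{1,\dots,k\}$, and let $s,\zeta$ be fair signs, all independent. The distribution $D$ has label $y=-1$ and features

$$x=(1,\ s,\ \zeta\mathbf e_a,\ s\zeta\mathbf e_a)\in\mathbb R^{2k+2},$$

padded with zeros to dimension $d$. The loss of $f$ is $(1+f)^2$. Unless stated otherwise, every $D_j$ equals $D$ and $k=\lfloor d/2\rfloor-1\ge d/4$.

For $v\in\{-1,1\}^k$, put $u_v=\zeta v_a$. Let $T_j$ be the largest mean of any $u_v$ on $S_j$, and let $\bar s_j$ be the mean of $s$ on $S_j$.

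*Lemma 3:* There is a constant $M\ge1$ such that, for all sufficiently large $k\le d$, the following event $G$ has probability at least $1-\eta$:

$$\tfrac14\sqrt{k/m_j}\le T_j\le M\sqrt{k/m_j},\qquad|\bar s_j|\le M/\sqrt{m_j}\qquad(0\le j\le K).$$

*Proof:* We have $m_jT_j=\sum_{i=1}^k|W_i|$, where $W_i$ is the sum of $\zeta$ over the sample points with $a=i$. With $\mu=m_j/k\ge1$, we have $\mathbb EW_i^2=\mu$ and $\mathbb EW_i^4\le4\mu^2$. Hölder's inequality gives $\mathbb E|W_i|\ge\sqrt\mu/2$, so $\mathbb ET_j\ge\frac12\sqrt{k/m_j}$.

Changing one point changes $T_j$ by at most $2/m_j$. By McDiarmid's inequality, the lower bound on $T_j$ fails with probability at most $e^{-k/32}$. Since $\mathbb ET_j^2\le k/m_j$ and $\mathbb E\bar s_j^2=1/m_j$, each upper bound fails with probability at most $M^{-2}$. A union bound finishes the proof. ∎

For the default value of $k$, the event $G$ implies $\varepsilon_j/8\le T_j\le M\varepsilon_j$.

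**Decoys.** For $0<B\le1/4$, $0<\Delta\le B/2$, and $u\in\{s,-s\}\cup\{u_v\}$, define the *decoy*

$$\phi_u=\sqrt{1+\Delta-Bu}-1.$$

It is affine in the sign $u$, and hence linear in $x$. Its loss is $1+\Delta-Bu$, its risk is $1+\Delta$, and $B/6\le|\phi_u|\le2B$. Every class below has at most $(K+3)2^k\le2^d$ elements, and its best element is $h^*=0$, with risk 1.

We also record a property of the refit. By the empirical version of (4), a mixture minimizer minimizes

$$\hat{\mathcal L}_0(h)-(1-\alpha_0')\|h-p\|_{S_0}^2$$

for some $p\in\operatorname{conv}\mathcal H$. So if all members of $\mathcal H$ are bounded by $\omega$ on $S_0$, then

$$\hat{\mathcal L}_0(h_0)\le\min_{\mathcal H}\hat{\mathcal L}_0+4(1-\alpha_0')\omega^2. \tag{15}$$

*Lemma 4 (cost of a frozen refit):* For each $\alpha_0\in(0,1]$, there is an instance and an event of probability at least $1-\eta$ on which every frozen rule with self-weight $\alpha_0$ has $\mathcal E(g)\gtrsim\alpha_0\varepsilon_0$.

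*Proof:* Take $k=\lfloor d/(288M)^2\rfloor$, $t=\frac18\sqrt{k/m_0}$, and $\gamma=1-\alpha_0$. Then $\varepsilon_0\lesssim t\le\varepsilon_0/8$. On $G$, we have $T_0\ge2t$, and $T_j\le\varepsilon_0/288$ for all $j$.

Suppose first that $\gamma>\varepsilon_0/2$. Take $B=\alpha_0/4$, $\Delta=tB$, and $\mathcal H=\{0\}\cup\{\phi_{u_v}/\alpha_0\}_v$. Each $h=\phi_{u_v}/\alpha_0$ satisfies $1/24\le|h|\le1/2$ and

$$(1+h)^2=1+(t-u_v)/4+\gamma h^2.$$

Thus $\hat{\mathcal L}_j(h)-1\ge\gamma/576-T_j/4>0$, and every peer returns 0. The mixture $g$ then minimizes $\hat{\mathcal L}_0$ over $\{0\}\cup\{\phi_{u_v}\}_v$. Since $T_0>t$, it is a decoy, and $\mathcal E(g)=\alpha_0t/4$.

Suppose instead that $\gamma\le\varepsilon_0/2$, so $\alpha_0\ge1/2$. Take $B=t/(32\varepsilon_0)$, $\Delta=tB$, and $\mathcal H=\{0\}\cup\{\phi_{u_v}\}_v$. Then $16\gamma B^2\le\Delta/4$. Some decoy has empirical risk at most $1-\Delta$ on $S_0$, so $h_0$ is a decoy by (15). Since $\sum_{j<l}\alpha_j\alpha_l\le\gamma$, (4) gives

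$$\mathcal E(g)\ge\alpha_0\Delta-16\gamma B^2\ge\Delta/4\gtrsim\varepsilon_0.\qquad ∎$$

The next construction makes the largest peers share a mistake. It also gives each smaller peer a model that it will overfit to, and that cannot correct this mistake at any weight.

*Lemma 5 (a shared mistake):* Let $(\theta,\beta)$ be one of

$$\text{(i) }(\varepsilon_1,\ \varepsilon_2),\qquad\text{(ii) }(m_1^{-1/2},\ \varepsilon_{q+1}),\qquad\text{(iii) }(m_1^{-1/2},\ \sqrt d\,\varepsilon_q).$$

Let $0<b\le\min\{1,\beta\}$, $B=b/(48000M)$, and $\Delta=\eta\theta B$. There is an instance and an event of probability greater than $\delta$ on which, for all weights and all $h_0\in\mathcal H$,

$$\mathcal E(g)\ge\Delta-\alpha_0(\Delta+16B^2). \tag{16}$$

If also $b\le\varepsilon_0$, then on this event $\mathcal E(g)\ge\Delta$ whenever $h_0$ is a mixture minimizer for some $\alpha'$.

*Proof:* Define a set $U$ of sign functions and a set $J$ of agents as follows:

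- In case (i), $U=\{u_v\}_v$ and $J=\{2,\dots,K\}$.
- In case (ii), $U=\{s,-s\}$ and $J=\{q+1,\dots,K\}$.
- In case (iii), $U=\{s\}$ and $J=\{q,\dots,K\}$.

These sets of peers may be empty. Add agent 0 to $J$ if $b\le\varepsilon_0$. For every $j\in J$, we then have $b\le\varepsilon_j$ in cases (i) and (ii), and $b\le\sqrt d\,\varepsilon_j$ in case (iii).

Put $r_j=\varepsilon_j/1000$. The class consists of 0, the decoys $\phi_u$ with $u\in U$, and the *baits*

$$\psi_{j,v}=\phi_s+\frac{r_j^2-r_ju_v}{1+\phi_s}\qquad(j\in J,\ v\in\{-1,1\}^k).$$

These are linear in $x$, because $1/(1+\phi_s)$ is affine in $s$. They satisfy $|\psi_{j,v}-\phi_s|\le3r_j$ and

$$(1+\psi_{j,v})^2=1+\Delta-Bs+2r_j^2-2r_ju_v+(\psi_{j,v}-\phi_s)^2. \tag{17}$$

In particular, they are bounded by 1 and have risk above 1.

*On $G$, agents in $J$ choose baits.* Let $j\in J$, and let $V_j$ be the largest absolute mean on $S_j$ of a member of $U$. By (17), the best bait has lower empirical risk than every non-bait, by at least

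$$2r_jT_j-11r_j^2-(\Delta+B|\bar s_j|+BV_j).$$

The term in parentheses is at most $3MB\varepsilon_j$ in case (i), and at most $3MB/\sqrt{m_j}$ in the other cases. By the bounds on $b$, it is always at most $\varepsilon_j^2/16000$. As $T_j\ge\varepsilon_j/8$, the advantage exceeds $10^{-4}\varepsilon_j^2$. So every peer in $J$ returns a bait.

If $0\in J$, all members of $\mathcal H$ are bounded by $4r_0$. Since $64r_0^2<10^{-4}\varepsilon_0^2$, (15) shows that every mixture minimizer is also a bait.

*The other peers share a decoy.* We show that, with probability greater than $\delta$, the event $G$ holds and there is one decoy $\phi\in\mathcal H$ such that every peer returns $\phi$ or a bait.

In case (i), the event $G$ suffices. Only peer 1 is outside $J$, and it does not return 0 because $BT_1>\Delta$.

In the other cases, $\eta\theta\le\eta/\sqrt{m_j}$ and $m_j\ge d$ is large. Berry–Esseen gives

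$$\Pr(\bar s_j>\eta\theta)=\Pr(\bar s_j<-\eta\theta)\ge1/2-\eta.$$

If $\bar s_j>\eta\theta$, then $\phi_s$ beats both 0 and $\phi_{-s}$ on $S_j$. The symmetric statement holds for the opposite sign.

In case (ii), between 1 and $q$ peers lie outside $J$. They all pass the threshold with a common sign with probability at least $2(1/2-\eta)^q$. In case (iii), at most $q-1$ peers lie outside $J$. They all pass it with positive sign with probability at least $(1/2-\eta)^{q-1}\ge2(1/2-\eta)^q$. Intersecting with $G$ leaves probability greater than $\delta$.

*No weights correct the mistake.* Consider the affine functional

$$\Lambda(f)=2\,\mathbb E_D[(1+\phi)(f-\phi)]=\mathcal E(f)-\Delta-\|f-\phi\|^2.$$

It vanishes at $\phi$, and is at least $-\Delta-16B^2$ at 0 and at every decoy. For a bait $\psi=\psi_{j,v}$,

$$\Lambda(\psi)=2r_j^2+2\,\mathbb E_D[(\phi-\phi_s)(\psi-\phi_s)]-\|\phi-\phi_s\|^2.$$

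In case (iii), $\phi=\phi_s$ and this is positive. In the other cases $r_j\ge48B$, so

$$\Lambda(\psi)\ge2r_j^2-24Br_j-16B^2\ge0.$$

Thus $\Lambda(h_j)\ge0$ for every peer, and

$$\mathcal E(g)\ge\Delta+\Lambda(g)\ge\Delta+\alpha_0\Lambda(h_0).$$

Both claims follow. ∎

*Lemma 6 (heterogeneity):* Let $0<\tau\le1$. There is an instance and an event of probability greater than $1/2$ on which $\mathcal E(g)\gtrsim(1-\alpha_0)\tau$ for all weights and all $h_0\in\mathcal H$. If also $\tau\le\varepsilon_0^2$, then on this event $\mathcal E(g)\gtrsim\tau$ whenever $h_0$ is a mixture minimizer.

*Proof:* Keep only the features $(1,\zeta\mathbf e_a)$. Add a new coordinate, and let $x^\circ$ be its unit vector, with label $-1$. Put $r=\sqrt\tau/1000$. The class consists of 0 and the linear functions $\psi_v$ that equal $r^2-ru_v$ on the support of $D$ and $-1$ at $x^\circ$.

On the support of $D$, we have $|\psi_v|\le2r$, and its loss is at most $1+6r^2-2ru_v$. At $x^\circ$, its loss is 0.

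Agent 0 and all peers with $\varepsilon_j^2\ge\tau$ have distribution $D$. By Lemma 3, they all satisfy $T_j\ge\varepsilon_j/8$ with probability at least $1-\eta$. If $\varepsilon_j^2\ge\tau$, this gives $T_j\ge125r$, so some $\psi_v$ beats 0 by at least $244r^2$. These peers therefore return some $\psi_v$. If $\varepsilon_0^2\ge\tau$, then by (15) every mixture minimizer is also some $\psi_v$.

Each remaining peer draws $x^\circ$ with probability $\tau$, and otherwise draws from $D$. Since $m_j\tau>d$, Chebyshev's inequality shows that $x^\circ$ has sample frequency at least $\tau/2$, except with probability $4/d$. For any $v$, one of $\psi_v,\psi_{-v}$ then has empirical risk at most $1+6r^2-\tau/2<1$. These peers also return some $\psi_v$.

All this holds with probability at least $1-\eta-4K/d>1/2$. Finally, $\mathcal E(g)\ge2\,\mathbb E_Dg$, which equals $2r^2$ times the total weight on the nonzero models. ∎

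**Completing the proof.** For each pair in Lemma 5, take $b=\min\{\kappa,\beta\}$. The three values of $\theta b$ sum to

$$\varepsilon_1\min\{\kappa,\varepsilon_2\}+\frac{\min\{\kappa,\varepsilon_{q+1}\}}{\sqrt{m_1}}+\frac{\min\{\kappa,\sqrt d\,\varepsilon_q\}}{\sqrt{m_1}}.$$

This sum is at least $R(\kappa)$. Indeed, if $\kappa\le\varepsilon_2$, it is at least the first term of (3). Otherwise, if either remaining minimum equals $\kappa$, it is at least the second term. In the remaining case, it is at least the third.

It therefore suffices to force excess risk of order $\theta b$ for each pair, and of order $\tau$ when $\tau>0$. We then use the instance for the largest of these four quantities.

For *plain rules*, Lemmas 5 and 6 apply with $\alpha_0=0$.

For *free rules*, we have $b\le\varepsilon_0$ and $\tau\le\varepsilon_0^2$, so the second claims of these lemmas apply.

For *frozen rules*, we have $b^2\le\varepsilon_0$ and $\theta b\le\varepsilon_0$. If $\alpha_0\varepsilon_0>\eta\theta b/4$, Lemma 4 gives $\mathcal E(g)\gtrsim\theta b$. Otherwise $\alpha_0\le1/4$, and

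$$16\alpha_0B^2\le16(B/b)^2\alpha_0\varepsilon_0\le4(B/b)\Delta\le\Delta/4.$$

Then (16) gives $\mathcal E(g)\ge\Delta/2\gtrsim\theta b$. For the term $\tau$, use Lemma 6 if $\alpha_0\le1/2$. If $\alpha_0>1/2$, use Lemma 4 together with $\tau\le\varepsilon_0$. ∎
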